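# A Characterization of the Linear Bregman Algorithms That Work in Every Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman methods minimize convex functions that are smooth only relative to a kernel. When a method reuses old gradients, because of delays or momentum, its analysis usually needs extra regularity of the kernel. The delay-tolerant algorithm of Chraibi, Iutzeler, Malick and Rogozin avoids this by averaging past mirror steps. We prove that, suitably extended, this mechanism is the only one available to *linear* methods for composite convex sums. These are the methods that move the initial mirror point by prescribed nonnegative combinations of (sub)gradients, with the same total weight on each summand.

The error of an iterate is bounded by a multiple of the initial Bregman distance, uniformly over Legendre kernels and dimensions, if and only if the iterate ends a chain of averaged steps whose last step has positive length. We give an exact formula for the worst-case error of the best iterate, and show that the entropy on a simplex is already a worst-case kernel. For periodic methods with exponentially fading memory and uniformly increasing total stepsize, we prove a dichotomy. Either the errors of every infinite run are summable along an arithmetic progression, or the method approaches a nonoptimal cycle on an entropic problem with a unique minimizer.

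## 1 Introduction

### 1.1 Context: old gradients in a Bregman geometry

A distributed algorithm rarely works with fresh information. When workers answer at their own pace, the coordinator holds gradients computed at different past points and must combine them. Incremental and momentum methods face the same task on a single machine. For functions with Lipschitz gradients, many combinations are known to converge.

Much less is known under *relative smoothness* [3, 4, 14], the natural assumption for Kullback–Leibler regression and Poisson inverse problems. Bregman divergences satisfy no triangle inequality, so the usual control of outdated terms is lost. Most analyses restore it through an assumption on the kernel: a comparison with the squared norm [2], a relaxed triangle inequality [20], a gain function [8], or relative continuity of the Hessian [17].

Two exceptions are Bregman Finito/MISO [13] and the asynchronous algorithm of Chraibi, Iutzeler, Malick and Rogozin [5], which extends the Euclidean method of [15]. Both average past mirror steps. In [5], this design is contrasted with Bregman-PIAG, which applies the old gradients at the current point and is left there without a guarantee. Is averaging a convenience of the proof, or is it forced by the geometry? More generally, which algorithms work under relative smoothness alone?

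### 1.2 Classifying the methods for composite sums

We answer these questions for the convex problem

$$
\min_{x\in\mathcal X}\ F(x):=\sum_{i=1}^M f_i(x)+g(x),\tag{P}
$$

where $f_i$ is $L_i$-smooth relative to a kernel $h$. We treat all *linear methods* (Definition 1). In these methods, $\nabla h(x^0)-\nabla h(x^k)$ is a prescribed nonnegative combination of (sub)gradients in which every summand has the same total weight $S_k$. The class contains both algorithms of [5] on any schedule, as well as mirror-prox, mirror descent with any stepsizes, and momentum in the mirror space. It excludes line searches and query points averaged in the primal space.

We obtain three results.

- **The entropy is a worst-case kernel** (Theorem 1). The normalized errors of any $K$ steps, in any geometry, can be reproduced to any precision with the entropy on a simplex with $K+2$ vertices, from a suitable starting point.
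- **Averaging is necessary and sufficient** (Theorem 2). We define *averaged* iterates through explicit linear inequalities that extend the update of [5]. An iterate has a worst-case guarantee if and only if it is averaged with a step of positive length. The worst-case error of the best iterate is exactly $D_h(x^\star,x^0)/S^*$, where $S^*$ is the largest $S_k$ among averaged iterates. The other iterates contribute nothing, even as intermediate points.
- **Periodic methods converge or cycle** (Theorem 3). Suppose that the coefficients are periodic, that memory fades exponentially, and that $S_k$ increases uniformly. If a stationary form of averaging holds, then the errors of every infinite run are summable along an arithmetic progression. Otherwise the method, with its usual initialization, approaches a nonoptimal cycle on some entropic problem.

The closest work is that of Dragomir, Taylor, d'Aspremont and Bolte [9]. They express worst cases over all kernels through interpolation conditions, and prove that the $1/k$ rate is optimal using a kernel built together with the objective. Our "tables" are a way of writing these conditions, and we borrow their idea of passing from weak to strict inequalities by density.

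Interpolation conditions for the entropy are given in [7, Ch. 5] and by Aguirre and Ostrovskii [1], who also prove an $\Omega(L/k)$ lower bound for all deterministic methods with this kernel. Like them, we use the joint convexity of the Kullback–Leibler divergence. These lower bounds limit the speed of the best method. They do not say which methods have a guarantee, and to our knowledge no such characterization was available.

Two ideas come from elsewhere. Convex combinations of Euler steps are the classical route to stability in all norms for time-stepping schemes [12, 19], and Theorem 2 is a Bregman counterpart of that theory. Cycles were used in [10] to prove non-convergence of the Euclidean heavy-ball method.

Section 2 fixes the setting and Section 3 introduces averaged iterates. Section 4 proves the finite-horizon results and Section 5 the dichotomy. Section 6 applies them to specific algorithms.

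## 2 Notation and recalls on Bregman geometry and linear methods

### 2.1 Assumptions

The integer $M\ge1$ and the constants $L_1,\dots,L_M>0$ are fixed throughout. We write $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$ and $b_+=\max(b,0)$. An *instance* is a tuple $(h,f_1,\dots,f_M,g,x^\star,x^0)$, in any finite dimension, that satisfies the following.

**Assumption 1** (On the instance).

1. The kernel $h$ is proper, lower semicontinuous (lsc), convex and of Legendre type. The set $\mathcal X$ is the closure of $\operatorname{dom}h$, and $x^0\in\operatorname{int}\operatorname{dom}h$.
2. Each $f_i$ is proper, lsc, convex and finite on $\operatorname{dom}h$. On $\operatorname{int}\operatorname{dom}h$, it is differentiable and $L_ih-f_i$ is convex.
3. The function $g$ is proper, lsc and convex, and $\operatorname{dom}g$ meets $\operatorname{int}\operatorname{dom}h$.
4. The solution set of (P) is compact and contains $x^\star\in\operatorname{dom}h$.

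This includes the setting of [5], with the factor $1/M$ absorbed in $f_i$. **We normalize $F(x^\star)=0$**, so that $F(x)$ is the error at $x$.

We use two standard consequences. The first is the descent lemma of [3], which extends to $\operatorname{dom}h$ by continuity along segments:

$$
0\le D_{f_i}(x,y)\le L_iD_h(x,y)\qquad(x\in\operatorname{dom}h,\ y\in\operatorname{int}\operatorname{dom}h).\tag{1}
$$

The second is that $\|x\|\le C(1+F(x))$ on $\mathcal X$ for some $C$. Indeed, an lsc convex function with a nonempty compact set of minimizers grows at least linearly.

An instance is *entropic* if $\mathcal X$ is the simplex of probability vectors on a finite set $\Omega$ and $h(x)=\sum_\omega x(\omega)\log x(\omega)$. We then work in the affine hull of the simplex. There $h$ is of Legendre type, gradients are defined up to constant vectors, and $\nabla h(x)=\log x$.

### 2.2 From asynchronous algorithms to linear methods

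For methods that handle a regularizer, we set $f_0=g$ and $I=\{0,\dots,M\}$, and $\nabla f_0(x^k)$ denotes the subgradient produced by the proximal step at time $k\geq1$. For the other methods, $g=0$ and $I=\{1,\dots,M\}$, and conditions on the index $i=0$ are void.

Suppose that, at time $k$, the latest gradient of worker $i$ was computed at $x^{j_i(k)}$, with $0\le j_i(k)<k$. The delay-tolerant algorithm of [5] and Bregman-PIAG read, respectively,

$$
\nabla h(x^k)+\gamma\nabla f_0(x^k)=\frac1M\sum_{i=1}^M\nabla h(x^{j_i(k)})-\gamma\sum_{i=1}^M\nabla f_i(x^{j_i(k)}),\tag{2}
$$

$$
\nabla h(x^k)+\gamma\nabla f_0(x^k)=\nabla h(x^{k-1})-\gamma\sum_{i=1}^M\nabla f_i(x^{j_i(k)}).\tag{3}
$$

Unrolling either recursion leads to the following form.

**Definition 1** (Linear method). A linear method is a recursion

$$
\nabla h(x^k)=\nabla h(x^0)-\sum_{j=0}^k\sum_{i\in I}\Gamma_{kji}\nabla f_i(x^j)\tag{4}
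$$

whose coefficients $\Gamma_{kji}\ge0$ do not depend on the instance and satisfy:

- $\Gamma_{kki}=0$ for $i\ge1$, $\Gamma_{k00}=0$ for all $k$, and $\Gamma_{kk0}>0$ for $k\ge1$;
- the *total stepsize* $S_k=\sum_j\Gamma_{kji}$ does not depend on $i\in I$.

We set $\Gamma_{kji}=0$ for $j>k$. A *run* is a solution of (4) in $\operatorname{int}\operatorname{dom}h$. It is unique when it exists, by strict convexity.

Suppose that, for some $l<k$, we have $S_k=S_l$ and $\Gamma_{kji}=\Gamma_{lji}$ for all $i$ and all $j\notin\{l,k\}$. Then step $k$ returns $x^l$ and its subgradient on every instance. Such a *repetition* can be deleted, so we assume that there is none. In particular, $S_k>0$ for $k\ge1$.

Along a run, let $D_i(x,x^j)=f_i(x)-f_i(x^j)-\langle\nabla f_i(x^j),x-x^j\rangle\ge0$, with the convention $D_0(x,x^0)=0$. There are numbers $m_k$, with $m_0=0$, such that for all $x\in\operatorname{dom}h\cap\operatorname{dom}g$,

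$$
D_h(x,x^0)+S_kF(x)-\sum_{j\le k,\,i}\Gamma_{kji}D_i(x,x^j)=m_k+D_h(x,x^k).\tag{5}
$$

Indeed, the left side is an estimate function in the spirit of [16]. It equals $h$ plus an affine function, and this sum has zero gradient at $x^k$ by (4). Taking $x=x^\star$ gives

$$
m_k+D_h(x^\star,x^k)\le D_h(x^\star,x^0).\tag{6}
$$

## 3 Averaged iterates

### 3.1 From delay-tolerant updates to averaged steps

A step of a linear method can be rewritten in many ways. Given $k\ge1$ and a probability vector $a$ on $\{0,\dots,k-1\}$, set

$$
b_{ji}=\Gamma_{kji}-\sum_{l<k}a_l\Gamma_{lji}\quad(j<k),\qquad\lambda=S_k-\sum_{l<k}a_lS_l.\tag{7}
$$

Then (4) becomes

$$
\nabla h(x^k)+\Gamma_{kk0}\nabla f_0(x^k)=\sum_{j<k}\Big(a_j\nabla h(x^j)-\sum_{i\in I}b_{ji}\nabla f_i(x^j)\Big).
$$

We ask that each past point carry enough weight to pay for the gradients taken there:

$$
\sum_{i\ge1}L_i(b_{ji})_+\le a_j\quad\text{and}\quad b_{j0}\le0\qquad\text{for all }j<k.\tag{8}
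$$

**Definition 2** (Averaged iterates). The set $R$ of *averaged* indices is defined recursively. It contains $0$. It contains $k\ge1$ if some probability vector $a$ on $R\cap[0,k)$ satisfies (8) and $\lambda\ge0$. The largest such $\lambda$ is the *length* $\lambda_k$ of the step.

Deciding whether $k\in R$ and computing $\lambda_k$ is one linear program, whose data are the coefficients and the constants $L_i$.

**Example 1.** For (2), take $a_j=\#\{i:j_i(k)=j\}/M$. Then $b_{ji}=\gamma\mathbf 1_{j=j_i(k)}$ for $i\ge1$, $b_{j0}=0$, and $\lambda=\gamma$. Every index is therefore averaged when $\gamma ML_i\le1$ for all $i$. Definition 2 extends this update by allowing arbitrary weights and negative coefficients $b_{ji}$.

### 3.2 Guarantees for averaged iterates

**Lemma 1** (Sufficiency). *Let $k\in R$ with $k\ge1$.*

1. *We have $\Gamma_{kji}=0$ for $j\notin R$.*
2. *If $\lambda_k>0$ and the run exists up to time $k-1$, then $x^k$ exists.*
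3. *There are weights $\theta_{k1},\dots,\theta_{kk}\ge0$, with sum $S_k$ and $\theta_{kk}=\lambda_k$, such that every run satisfies*
$$
\sum_{j=1}^k\theta_{kj}F(x^j)+D_h(x^\star,x^k)\le D_h(x^\star,x^0).
$$

*Proof.* Take $a$ attaining $\lambda_k$. If $j<k$ and $j\notin R$, then $a_j=0$, so $b_{ji}\le0$. By induction on $k$, (7) gives $0\le\Gamma_{kji}=b_{ji}$. This proves item 1.

Let $\Psi_k$ be the sum of $D_h(\cdot,x^0)$, of $\Gamma_{kk0}g$, and of the linearizations of the $f_i$ at the points $x^j$, $j<k$, with weights $\Gamma_{kji}$. Equation (4) is the optimality condition for $\Psi_k$. Using (5) at the earlier times, we get, for any probability vector $a$ and any $x\in\operatorname{dom}\Psi_k$,

$$
\Psi_k(x)=\sum_{j<k}a_jm_j+\lambda F(x)+\sum_{j<k}\Big[a_jD_h(x,x^j)-\sum_{i\in I}b_{ji}D_i(x,x^j)\Big].\tag{9}
$$

For our choice of $a$, the brackets are nonnegative by (1) and (8). If $\lambda_k>0$, the lsc function $\Psi_k$ is thus coercive and has a minimizer. This point is interior, by the subdifferential sum rule and $\operatorname{dom}\partial h=\operatorname{int}\operatorname{dom}h$ [18, Th. 23.8 and 26.1]. This proves item 2.

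Since $\Psi_k(x^k)=m_k$, identity (9) also gives

$$
m_k\ge\sum_{j<k}a_jm_j+\lambda_kF(x^k).\tag{10}
$$

Define $\theta_{kj}=\lambda_k\mathbf 1_{j=k}+\sum_{l<k}a_l\theta_{lj}$, with $\theta_{lj}=0$ for $j>l$. By induction, these weights sum to $S_k$ and $m_k\ge\sum_j\theta_{kj}F(x^j)$. We conclude with (6). ∎

## 4 Analysis of the worst case

We now prove the converse of Lemma 1. We first record the numbers that appear in (5) in a table. We then show that every strictly feasible table comes from an entropic instance.

### 4.1 From tables to entropic instances

A *row* of horizon $K\le\infty$ is a triple $r=(u,\varphi,c)$, with $u,\varphi\in\mathbb R$ and $c=(c_{ji})_{0\le j\le K,\,i\in I}$. Its *scores* are

$$
U_k(r)=u+S_k\varphi-\sum_{j\le k,\,i}\Gamma_{kji}c_{ji}.
$$

A *table* is a family of rows indexed by a finite set $\Omega$ with a distinguished element $*$, together with a map $t$ from the times onto $\Omega\setminus\{*\}$. We call $t(k)$ the *leader* at time $k$. For all $\omega$ and $k$, we require:

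- **(T1)** $\varphi(\omega)\ge0$, and $\varphi(*)=0$;
- **(T2)** $c_{ki}(\omega)\ge0$, this number depends on $k$ only through $t(k)$, and it vanishes for $\omega=t(k)$;
- **(T3)** $U_k(\omega)-U_k(t(k))\ge c_{ki}(\omega)/L_i$ for $i\ge1$.

The table is *strict* if, for some $\eta>0$, the inequality in (T1) has slack at least $\eta$ for $\omega\ne*$, and those in (T2) and (T3) have slack at least $\eta$ for $\omega\ne t(k)$. Its *radius* is $u(*)-u(t(0))$.

The functions below are growth rates of log-optimal portfolios, and their gradients come from the classical optimality test [6, Ch. 16].

**Lemma 2** (Realization). *Given a strict table, there is a constant $C$ with the following property. For every large $N$, there is an entropic instance on $\Omega$ whose run is $x^k(\omega)\propto e^{-NU_k(\omega)}$, and whose objective satisfies*

$$
\max\Big\{\tfrac N2\langle\varphi,x\rangle,\ N\langle\varphi,x\rangle-C\Big\}\le F(x)\le N\langle\varphi,x\rangle.\tag{11}
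$$

*Its unique minimizer $x^\star$ is the vertex $*$. As $N\to\infty$, $F(x^k)/N$ tends to $\varphi(t(k))$ and $D_h(x^\star,x^0)/N$ tends to the radius.*

*Proof.* Set $C_i(\omega,t(k))=c_{ki}(\omega)$ and $C_i(\omega,*)=\varphi(\omega)/(2|I|)$. The matrix $C_i$ vanishes on the diagonal and is positive elsewhere. If $0\in I$, choose $L_0$ so large that $C_0/L_0\le\eta/2$. Let $G_i(\omega,t)=\varphi(\omega)/|I|-C_i(\omega,t)$, and define for $i\in I$

$$
f_i(x)=L_i\max_{\nu}\sum_\omega x(\omega)\log A_\nu(\omega),\qquad A_\nu(\omega)=\sum_{t\in\Omega}\nu(t)\,e^{NG_i(\omega,t)/L_i},
$$

where $\nu$ ranges over the probability vectors on $\Omega$.

The function $f_i$ is a maximum of linear forms over a compact set, so it is convex and continuous. The function

$$
L_ih(x)-f_i(x)=L_i\min_\nu\sum_\omega x(\omega)\log\frac{x(\omega)}{A_\nu(\omega)}
$$

is convex, as a partial minimum of a jointly convex function. These two convex functions have a differentiable sum on the interior of the simplex, so both are differentiable there.

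The upper bound in (11) follows from $G_i\le\varphi/|I|$. The two lower bounds follow by taking for $\nu$ the point mass at $*$ and the uniform distribution. Hence the vertex $*$ is the unique minimizer.

Now let $x^k\propto e^{-NU_k}$ and $t=t(k)$. For $\omega\ne t$ and $i\in I$, strictness gives

$$
x^k(\omega)\le e^{-NC_i(\omega,t)/L_i-N\eta/2}.
$$

Therefore, for every $t'\ne t$,

$$
\sum_\omega x^k(\omega)\,e^{N(G_i(\omega,t')-G_i(\omega,t))/L_i}\le e^{-NC_i(t,t')/L_i}+|\Omega|e^{-N\eta/2}<1
$$

for $N$ large, uniformly in $k$. So the concave function of $\nu$ that defines $f_i(x^k)$ decreases from the point mass at $t$ toward every other vertex, and this point mass is a maximizer. It follows that $\nabla f_i(x^k)=NG_i(\cdot,t(k))$, and

$$
\sum_{j\le k,\,i}\Gamma_{kji}\nabla f_i(x^j)=N(U_k-U_0)=\log x^0-\log x^k
$$

up to a constant vector. This is (4).

Finally, $x^k$ tends to the vertex $t(k)$ as $N\to\infty$, and $D_h(x^\star,x^0)=-\log x^0(*)$. This gives the two limits. ∎

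### 4.2 The entropy is a worst-case kernel

For a finite horizon $K$, we always take $\Omega=\{0,\dots,K,*\}$ and $t(k)=k$. Tables then form a polyhedral cone, and the sum of a table and a strict table is strict.

We build tables one row at a time. Given a table of horizon $k-1$, let $\Pi$ be the polyhedron of rows of horizon $k-1$ such that

$$
\varphi\ge0,\qquad c\ge0,\qquad U_j(r)-U_j(j)\ge c_{ji}/L_i\quad(j<k,\ i\ge1).
$$

It contains the existing rows. We evaluate $U_k$ on $\Pi$ by setting $c_{ki}=0$. If $r\in\Pi$ satisfies $U_k(r)\le U_k(\omega)$ for all existing rows $\omega$, then appending $r$ as row $k$ gives a table of horizon $k$.

**Lemma 3** (Strict feasibility). *There is a strict table of every finite horizon.*

*Proof.* For horizon $0$, take the rows $(0,1,0)$ for $\omega=0$ and $(1,0,c)$ for $\omega=*$, with $c>0$ small.

Now take a strict table of horizon $k-1$. The polyhedron $\Pi$ has nonempty interior: take $\varphi=1$, $c\equiv1$ and $u$ large. We claim that no existing row minimizes $U_k$ on $\Pi$. Otherwise, $U_k$ would be a combination of the linear parts of the constraints active at that row. There are two cases.

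- At row $*$, only $\varphi\ge0$ is active. But $U_k$ depends on $u$, so it is not a multiple of $\varphi$.
- At row $l$, only the constraints with $j=l$ are active. Comparing the coefficients of $u$, we would get $U_k=U_l+\sum_i\beta_ic_{li}$ for some $\beta_i$. Then step $k$ would be a repetition of step $l$.

Hence some interior point of $\Pi$ has a strictly smaller score $U_k$ than every existing row. Append it, and give the other rows a small positive value of $c_{ki}$ for all $i$. The new table is strict. ∎

We write $e_k=F(x^k)/D_h(x^\star,x^0)$ for the normalized error. In Theorems 1 and 2, we consider the instances with $x^0\ne x^\star$ whose run exists up to time $K$.

**Theorem 1** (Universality of the entropy). *Fix a linear method and $K\ge1$. For every instance and every $\varepsilon>0$, there is an entropic instance with $K+2$ vertices and a unique minimizer whose normalized errors $e_1,\dots,e_K$ differ from the original ones by at most $\varepsilon$.*

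*Moreover, the supremum of $e_K$, over all instances or over entropic ones, is the value of the linear program that maximizes $\varphi(K)$ over tables of radius $1$.*

*Proof.* To each of the points $x=x^1,\dots,x^K,x^\star$, associate the row

$$
u=D_h(x,x^0),\qquad\varphi=F(x),\qquad c_{ji}=D_i(x,x^j).
$$

By (5), its scores are $m_k+D_h(x,x^k)$. For $\omega=0$, take $(0,\varphi,0)$ with $\varphi\geq0$ so large that $S_k\varphi\ge m_k$ for all $k\le K$. By (1), this is a table of radius $D_h(x^\star,x^0)$. Scaling it to radius $1$ gives $\varphi(k)=e_k$ for $1\le k\le K$.

Conversely, take any table of radius $1$, add a small multiple of a strict table, and apply Lemma 2 with $N$ large. The resulting normalized errors are arbitrarily close to $\varphi(1),\dots,\varphi(K)$. ∎

### 4.3 Characterization result

Tables and averaged steps are dual to each other. For $k\ge1$, let $\mathcal C_k$ be the cone of rows of horizon $k-1$ such that

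$$
\varphi\ge0,\qquad c\ge0,\qquad c_{ji}\le L_iU_j\quad(j\in R,\ j<k,\ i\ge1).
$$

**Lemma 4** (Duality). *Let $\lambda'\ge0$. Then $U_k\ge\lambda'\varphi$ on $\mathcal C_k$ if and only if $k\in R$ and $\lambda_k\ge\lambda'$.*

*Proof.* With the notation (7), we have $U_k=\lambda\varphi+\sum_{j<k}\big(a_jU_j-\sum_ib_{ji}c_{ji}\big)$. Together with (8), this gives the "if" part.

Conversely, Farkas' lemma provides $\lambda\ge\lambda'$ and $q,q'\ge0$ such that

$$
U_k=\lambda\varphi+\sum_{j\in R,\,j<k}\ \sum_{i\ge1}q_{ji}(L_iU_j-c_{ji})+\sum_{j<k,\,i}q'_{ji}c_{ji}.
$$

Extend $q$ by zero and set $a_j=\sum_{i\geq1}L_iq_{ji}$. The coefficients of $u$ give $\sum_ja_j=1$. Those of $\varphi$ give $\lambda=S_k-\sum_ja_jS_j$. Those of $c_{ji}$ give $b_{ji}=q_{ji}-q'_{ji}$, which implies (8). ∎

**Theorem 2** (Characterization). *Fix a linear method and $K\ge1$. Let $S^*=\max\{S_k:k\in R,\ k\le K\}$.*

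1. *For $1\le k\le K$, the supremum of $e_k$ over all instances is finite if and only if $k\in R$ and $\lambda_k>0$. It is then at most $1/\lambda_k$.*
2. *With the convention $1/0=\infty$,*
$$
\sup_{\text{instances}}\ \min_{1\le k\le K}e_k=\frac1{S^*}.
$$
3. *For every $\varepsilon>0$, one entropic instance with $K+2$ vertices and a unique minimizer has both of the following properties. Every index $1\le k\le K$ that fails the condition of item 1 has $e_k\ge1/\varepsilon$. Every $x$ in the convex hull of $x^0,\dots,x^K$ has $F(x)\ge D_h(x^\star,x^0)/(S^*+\varepsilon)$.*

*Proof.* The upper bounds follow from Lemma 1, so it suffices to prove item 3. Call $k\ge1$ *bad* if $k\notin R$, or if $k\in R$ and $\lambda_k=0$.

We first build, by induction on the horizon, a table with these properties:

- the rows of bad indices have $\varphi>0$, and all other rows, including $0$ and $*$, are zero;
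- $U_j(j)=0$ for $j\in R$, and $U_j(j)<0$ for $j\notin R$.

The zero table works for horizon $0$. Given such a table of horizon $k-1$, the second property shows that $\Pi\subset\mathcal C_k$, and that every small enough element of $\mathcal C_k$ belongs to $\Pi$. Note also that $(0,1,0)\in\mathcal C_k$.

*Case $k\notin R$.* Lemma 4 gives $r\in\mathcal C_k$ with $U_k(r)<0$. After adding a small multiple of $(0,1,0)$ and scaling down, we may assume that $\varphi(r)>0$ and $r\in\Pi$. Among $r$ and the existing rows, append a copy of one with the smallest score $U_k$. This score is negative, so the appended row is nonzero and has $\varphi>0$.

*Case $k\in R$.* Lemma 4 gives $U_k\ge0$ on $\Pi$. If $\lambda_k>0$, append the zero row. If $\lambda_k=0$, Lemma 4 shows that the linear program $\min\{U_k(r):r\in\mathcal C_k,\ \varphi(r)=1\}$ has value $0$. Append a small positive multiple of a solution. This completes the induction.

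Multiply the table of horizon $K$ by a large number $\Lambda$. Then add $(0,1,0)$ to the rows $0,\dots,K$, and add $(S^*,0,0)$ to row $*$. The score differences among the rows $0,\dots,K$ are unaffected by these additions. For row $*$, condition (T3) reads

$$
S^*\ge S_k+\Lambda U_k(k),
$$

with $U_k(k)$ taken in the original table. It holds for $k\in R$ by definition of $S^*$, and for $k\notin R$ when $\Lambda$ is large.

We have obtained a table of radius $S^*$ in which $\varphi(k)\ge1$ for all $k$, and $\varphi(k)$ is as large as we wish for bad $k$. Add a small multiple of a strict table and apply Lemma 2. As $N\to\infty$, the coordinate $x(*)$ tends to $0$ uniformly on the convex hull of the iterates. The bound (11) then gives both claims. ∎

By item 1 of Lemma 1, the averaged iterates form a self-contained algorithm. A linear method whose output has a guarantee can therefore be pruned to a chain of averaged steps without changing that output.

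## 5 Analysis of periodic methods

The instance in Theorem 2 depends on the horizon. A method without a uniform bound might thus still converge on each fixed problem. We now decide when this happens for periodic methods.

### 5.1 Stationary averaging

**Assumption 2** (Periodicity and fading memory). There are $p\ge1$, $\sigma>0$, $C>0$, $\rho\in(0,1)$ and numbers $w_{ji}$ such that

$$
\Gamma_{k+p,j+p,i}=\Gamma_{kji}\ \ (j\ge1),\qquad|\Gamma_{kji}-w_{ji}|\le C\rho^{k-j}\ \ (k\ge j\ge0),\qquad S_{k+1}-S_k\ge\sigma.
$$

The index $j=0$ is exempt from periodicity, to allow for the initialization. Let $\bar\Gamma$ and $\bar w$ be the periodic extensions to all $j\in\mathbb Z$ of the entries with $j\ge1$. For every $i\in I$,

$$
S_{k+p}-S_k=\sum_{j=0}^p\Gamma_{k+p,j,i}-\Gamma_{k0i}=\sum_{j=1}^p\bar w_{ji}+O(\rho^k).
$$

Hence $s=\sum_{j=1}^p\bar w_{ji}$ is positive and independent of $i$. Moreover, $S_k=\bar S_k+O(\rho^k)$ for a sequence $(\bar S_k)_{k\in\mathbb Z}$ that has increments at least $\sigma$ and satisfies $\bar S_{k+p}=\bar S_k+s$.

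For $k\in\mathbb Z$, let $\mathcal A_k$ be the set of probability vectors on $\{j\in\mathbb Z:j<k\}$ that satisfy (8), with $b$ computed from $\bar\Gamma$. A nonempty set $Q\subset\mathbb Z$ with $Q+p=Q$ is *self-averaging* if, for every $k\in Q$, some element of $\mathcal A_k$ is supported on $Q$.

**Lemma 5** (Tightness). *Let Assumption 2 hold. Every $a\in\mathcal A_k$ satisfies $\sum_j(k-j)a_j<\infty$. Moreover, let $a^{(W)}$, with $W\to\infty$, be probability vectors on $\{j<k\}$ that satisfy the conditions defining $\mathcal A_k$ for $j\ge k-W$. Then a subsequence converges in $\ell^1$ to an element of $\mathcal A_k$. In particular, $\mathcal A_k$ is compact in $\ell^1$.*

*Proof.* Let $a\ge0$ have mass at most $1$ and satisfy (8) for all $j<k$. Then $\sum_j(b_{j1})_+\le1/L_1$, and

$$
b_{j1}=\bar w_{j1}\Big(1-\sum_{l\ge j}a_l\Big)+O\Big(\rho^{k-j}+\sum_{l\ge j}a_l\rho^{l-j}\Big).
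$$

The error term is summable in $j$. The sequence $\bar w_{j1}$ is periodic, nonnegative and nonzero, and the factor multiplying it is monotone in $j$. Therefore $\sum_{j<k}(1-\sum_{l\ge j}a_l)<\infty$. This means that $a$ has mass $1$ and a finite mean lag.

Each condition in (8) involves finitely many entries of $a$. So the argument above applies to any pointwise limit of a subsequence of $a^{(W)}$. Such a limit has mass $1$, and the convergence therefore holds in $\ell^1$. ∎

### 5.2 Convergence or cycle

**Theorem 3** (Dichotomy). *Consider a linear method that satisfies Assumption 2.*

- **(A)** *If a self-averaging set exists, then there is a residue $\alpha$ modulo $p$ such that every infinite run, on every instance, satisfies*
$$
\sum_{k\ge1,\ k\equiv\alpha}\big(F(x^k)-F(x^\star)\big)<\infty.
$$
- **(B)** *Otherwise, there is an entropic instance whose unique minimizer is a vertex, and whose run approaches a nonconstant periodic sequence in the opposite face. In particular, $\|x^k-x^\star\|_1\to2$ and $\liminf_kF(x^k)>F(x^\star)$.*

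*Proof of (A).* Let $Q$ be self-averaging. For $k\in Q$, choose $a_k=(a_{kj})_j\in\mathcal A_k$ supported on $Q$, with $a_{k+p,j+p}=a_{kj}$.

For $k\ge1$ in $Q$, move the mass of all indices $j\le0$ to $0$, and apply (9) at $x^k$. Then $\lambda\ge\sigma$, and the brackets with $j\ge1$ are nonnegative. For $j=0$, we have $b_{00}=0$ and

$$
b_{0i}=w_{0i}\sum_{j\le0}a_{kj}+O\Big(\rho^k+\sum_{l\ge1}a_{kl}\rho^l\Big).
$$

This is summable in $k$, by Lemma 5 and because $\sum_ka_{kl}\le p$. Since $g$ has an affine minorant and $F$ grows at least linearly, we also have $\sum_{i\ge1}D_i(x,x^0)\le C'(1+F(x))$ for some $C'$. Hence there are summable numbers $\varepsilon_k\ge0$ such that

$$
m_k-\sum_{j=1}^{k-1}a_{kj}m_j\ge(\sigma-\varepsilon_k)F(x^k)-\varepsilon_k.\tag{12}
$$

The vectors $a_k$ define a Markov chain on the residues of $Q$. Let $\pi$ be an invariant distribution, extended periodically and by zero outside $Q$. Then $\sum_k\pi_ka_{kj}=\pi_j$. Multiply (12) by $\pi_k$ and sum over $1\le k\le K$. By (6), the left side becomes

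$$
\sum_{j=1}^Km_j\sum_{k>K}\pi_ka_{kj}\le D_h(x^\star,x^0)\sum_{j\le K<k}\pi_ka_{kj}.
$$

This is bounded in $K$, because the mean lags are finite. Since $\varepsilon_k\to0$, we get $\sum_k\pi_kF(x^k)<\infty$. Any residue $\alpha$ with $\pi_\alpha>0$ is suitable. ∎

*Proof of (B).* We construct a strict table of infinite horizon whose leaders are eventually periodic.

**Step 1: rows that overshoot.** As no set is self-averaging, we can list the residues as $\alpha_1,\dots,\alpha_p$ so that no element of $\mathcal A_{\alpha_r}$ is supported on the classes $\alpha_r,\dots,\alpha_p$. By compactness, there is $\delta\in(0,1]$ such that every element of $\mathcal A_{\alpha_r}$ gives mass at least $\delta$ to the classes $\alpha_1,\dots,\alpha_{r-1}$. Set $\mu_j=-(\delta/2)^r$ for $j\equiv\alpha_r$. Then

$$
\sum_ja_j\mu_j\le2\mu_k<\mu_k\qquad\text{for all }k\text{ and all }a\in\mathcal A_k.\tag{13}
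$$

Fix $k$ and a window $J=[k-W,k)$. For $u\in\mathbb R$ and $c\ge0$ supported on $J$, let $V_l=u-\sum_{j\le l,\,i}\bar\Gamma_{lji}c_{ji}$. We claim that, for all large $W$, some pair $(u,c)$ satisfies

$$
V_j-\mu_j\ge c_{ji}/L_i\quad(j\in J,\ i\ge1),\qquad V_k<\mu_k.\tag{14}
$$

The first group of inequalities is feasible. If it implied $V_k\ge\mu_k$, then the affine form of Farkas' lemma, used as in Lemma 4, would give a probability vector on $J$ that satisfies (8) on $J$ and $\sum_ja_j\mu_j\ge\mu_k$. By Lemma 5 and (13), this cannot happen for arbitrarily large $W$.

Fix one such $W\ge p$ that works for all residues. For $\alpha=1,\dots,p$, let $(u^\alpha,c^\alpha)$ solve (14) with $k=W+\alpha$, and let $V^\alpha$ be the corresponding sequence. By mixing with a point where $c\equiv1$ on $J$ and $u$ is large, we may assume that $c^\alpha>0$ on its whole window $[\alpha,W+\alpha)$.

**Step 2: periodic rows.** Let $n$ be a large multiple of $2p$. For an $n$-periodic array $c\ge0$, set

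$$
\psi(c)=\frac p{ns}\sum_{j=1}^n\sum_i\bar w_{ji}c_{ji}.
$$

A *profile* of $c$ is a sequence $(P_k)_{k\in\mathbb Z}$ such that

$$
P_k-P_{k-1}=\psi(c)(\bar S_k-\bar S_{k-1})-\sum_{j\le k,\,i}(\bar\Gamma_{kji}-\bar\Gamma_{k-1,j,i})c_{ji}.\tag{15}
$$

These increments sum to zero over a period, so profiles are $n$-periodic. Up to an additive constant, they depend linearly on $c$ and commute with shifts by multiples of $p$.

Extend $c^\alpha$ with period $n$, and let $P^\alpha$ be its profile with $P^\alpha_0=u^\alpha$. Since $\psi(c^\alpha)$ is a positive constant divided by $n$, equation (15) gives two facts for large $n$:

- $P^\alpha_k=V^\alpha_k+O(1/n)$ for $0\le k\le W+p$;
- $P^\alpha_k-P^\alpha_{k-p}=s\psi(c^\alpha)+O(\rho^{n/2})>0$ for $n/2\le k\le n$.

Let $E_k=\min\{P^\alpha_{k-z}:1\le\alpha\le p,\ z\in p\mathbb Z\}$, which is $p$-periodic. Call $k$ a *contact time* of $\alpha$ if $P^\alpha_k=E_k$.

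By (14) and the first fact, $\mu_k-E_k$ is bounded below by a positive constant independent of $n$. Hence, on the window of $c^\alpha$,

$$
P^\alpha_k-E_k>c^\alpha_{ki}/L_i\qquad(i\ge1).\tag{16}
$$

Since $c^\alpha$ vanishes on the rest of the period, (16) holds at every time that is not a contact time, and $c^\alpha$ vanishes at contact times. By the second fact, all contact times lie in $[1,n/2)$ modulo $n$.

**Step 3: one leader for each time.** Choose $j^\circ\in[n/2,n/2+p)$ with $\bar w_{j^\circ1}>0$. Let $c^\circ$ be the $n$-periodic array equal to $1$ at $(j^\circ,1)$ and to $0$ elsewhere in the period. Let $T$ be a profile of $c^\circ$, normalized to be negative. For $1\le k<n/2$, its increments are at least $\sigma\psi(c^\circ)-O(\rho^{n/2})>0$. Thus $T$ takes distinct values at contact times that are distinct modulo $n$. We now fix $n$.

For each $l\in\mathbb Z/n\mathbb Z$, consider the pairs $(\alpha,z)$, with $z\in p\mathbb Z$, such that $P^\alpha_{l-z}=E_l$. Choose one that maximizes $-T_{l-z}$, and call this maximum $\tau_l>0$. For a small $\varepsilon>0$, set

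$$
\hat c^{\,l}_k=c^\alpha_{k-z}+\varepsilon\tau_lc^\circ_{k-z},\qquad\hat P^l_k=P^\alpha_{k-z}+\varepsilon\big(\tau_lT_{k-z}+\tau_l^2/2\big).
$$

Then $\hat P^l$ is a profile of $\hat c^{\,l}$, with $\hat c^{\,l}_l=0$ and $\hat P^l_l=E_l-\varepsilon\tau_l^2/2$. We claim that

$$
\hat P^l_k-\hat P^k_k>\hat c^{\,l}_{ki}/L_i\qquad(k\not\equiv l\bmod n,\ i\ge1).\tag{17}
$$

If $k-z$ is not a contact time of $\alpha$, this follows from (16) for small $\varepsilon$. If it is one, then $\hat c^{\,l}_k=0$ and $\tau_k\ge-T_{k-z}$. The left side is then at least $\varepsilon(T_{k-z}-T_{l-z})^2/2>0$.

Finally, add a small positive constant to all entries $\hat c^{\,l}_{ki}$ with $k\not\equiv l$, and update the profiles while keeping $\hat P^l_l$ fixed. The inequalities (17) persist.

**Step 4: reaching the cycle from the initialization.** Let $K_1\geq1$ be an integer to be chosen, and let

$$
\Omega=(\mathbb Z/n\mathbb Z)\cup\{\omega_0,\dots,\omega_{K_1-1},*\}.
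$$

The leader is $t(k)=\omega_k$ for $k<K_1$, and $t(k)=k\bmod n$ afterwards. Put $\kappa=\frac12\min_l\psi(\hat c^{\,l})>0$.

*Cyclic rows.* Row $l$ has $\varphi(l)=\psi(\hat c^{\,l})-\kappa$ and $c_{ki}(l)=\hat c^{\,l}_{ki}+\mathbf 1_{k<K_1}$. By (15), the increments of $U_k(l)-\hat P^l_k+\kappa S_k$ are $O(\rho^k)$, so this sequence converges. The term $\mathbf 1_{k<K_1}$ is common to all cyclic rows and cancels in their score differences. We can therefore choose the numbers $u(l)$, independently of $K_1$, so that

$$
U_k(l)-U_k(l')-(\hat P^l_k-\hat P^{l'}_k)\to0.\tag{18}
$$

By (17), we can then fix $K_1$ so that (T3) holds with a uniform slack among the cyclic rows for $k\ge K_1$.

The remaining rows will have entries $c_{ki}$ in $\{0,1,\kappa/(2|I|)\}$. Let $B$ exceed by $1$ all the ratios $c_{ki}(\omega)/L_i$, $i\geq1$, of the table.

*The optimal row.* Row $*$ has $\varphi=0$ and $c\equiv\kappa/(2|I|)$, so $U_k(*)=u(*)-\kappa S_k/2$. The cyclic scores are $-\kappa S_k+O(1)$. For $u(*)$ large, $U_k(*)$ exceeds them by at least $B$ at all times, and the excess tends to infinity.

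*Start-up rows.* We define them in the order $j=K_1-1,\dots,0$. Row $\omega_j$ has $c_{ki}=\mathbf 1_{k\ne j}$, $\varphi=\Lambda_j$ and $u=-\Lambda_j(S_j+S_{j+1})/2$. Thus

$$
U_k(\omega_j)=\Lambda_j\Big(S_k-\frac{S_j+S_{j+1}}2\Big)+O(k+1),
$$

where the remainder does not depend on $\Lambda_j$. The factor in parentheses is at most $-\sigma/2$ for $k\le j$, and at least $\sigma(k-j-\frac12)$ for $k>j$. All previously defined scores are $O(k+1)$. For $\Lambda_j$ large, $U_k(\omega_j)$ therefore lies at least $B$ below all of them for $k\le j$, and at least $B+k$ above all of them for $k>j$.

At each time $k<K_1$, row $\omega_k$ now has the lowest score, by a margin of $B$. The table is therefore strict, and Lemma 2 provides an entropic instance with run $x^k\propto e^{-NU_k}$.

The coordinates $*$ and $\omega_j$ of $x^k$ tend to zero. By (18), the remaining coordinates approach the periodic sequence proportional to $(e^{-N\hat P^l_k})_l$. This sequence is nonconstant, because its largest coordinate is $k\bmod n$. The claim on $F(x^k)$ follows from (11). ∎

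## 6 Illustrations

The criterion (8) can often be checked by hand. We say that a method *cycles* if alternative (B) holds.

### 6.1 Stale gradients and long steps

We first return to the choice between (2) and (3).

**Corollary 1** (Bregman-PIAG with a regularizer). *Consider (3) with a general convex $g$ and any $\gamma>0$. From the first step that uses a stale gradient onward, no iterate has a finite worst-case normalized error. If $j_i(k)=(k-d_i^k)_+$ with periodic delays $d_i^k\ge1$ that are not all equal to $1$, then the method cycles.*

*Proof.* Here $\Gamma_{kj0}=\gamma$ for $1\le j\le k$. For $k\ge2$, the condition $b_{k-1,0}=\gamma(1-a_{k-1})\le0$ forces $a_{k-1}=1$, and this also holds trivially for $k=1$. Then $b_{ji}=\gamma\mathbf 1_{j=j_i(k)}$ for $i\geq1$. So $k\in R$ requires $k-1\in R$ and $j_i(k)=k-1$ for all $i$. Theorem 2 gives the first claim.

For periodic delays, Assumption 2 holds with $S_k=\gamma k$. The same computation shows that a self-averaging set would be all of $\mathbb Z$, with all delays equal to $1$. Theorem 3 gives the second claim. ∎

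The cycling instance satisfies all the assumptions of the convergence theorem of [5]. Thus, with a regularizer, no fixed stepsize makes (3) delay-tolerant over the class of problems that (2) solves.

**Corollary 2** (Long steps). *Let $M=1$ and $g=0$, and consider $\nabla h(x^{k+1})=\nabla h(x^k)-\gamma_k\nabla f_1(x^k)$ with $\gamma_k>0$. If $\gamma_j>1/L_1$ for some $j$, then no iterate after $x^j$ has a finite worst-case normalized error. If the stepsizes are also periodic, the method cycles, however small its other steps are.*

*Proof.* For any weights, $b_{k-1,1}=\gamma_{k-1}$. Condition (8) thus requires $0<L_1\gamma_{k-1}\le a_{k-1}\le1$. An index $k\geq1$ can be averaged, or belong to a self-averaging set, only if $k-1$ does and $\gamma_{k-1}\le1/L_1$. Apply Theorems 2 and 3. ∎

### 6.2 A scalar test, and momentum

Call a linear method *incremental* if $g=0$ and $\Gamma_{k+1,j,i}\ge\Gamma_{kji}$ for all indices. This covers nonnegative momentum and aggregated gradients with arbitrary delays. As there is no repetition, $S_k$ is then strictly increasing.

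For such methods, the behavior in all geometries is decided by one-dimensional quadratics. The comparison argument below is classical for delay equations [11].

**Proposition 1** (Scalar test). *For an incremental method, the indices $1,\dots,K$ are all averaged if and only if, for every $\tau\in(0,1)$, the numbers*

$$
y_k=1-\tau\sum_{j<k,\,i}L_i\Gamma_{kji}\,y_j\qquad(0\le k\le K)
$$

*are positive. In that case, the worst-case value of $e_k$ is exactly $1/S_k$ for $1\le k\le K$.*

*Proof.* If the indices are averaged, then $y_k=\sum_{j<k}(a_j-\tau\sum_iL_ib_{ji})y_j$. The coefficients are at least $(1-\tau)a_j$, so $y_k>0$ by induction.

Conversely, fix $\tau$ and replace the constants $L_i$ by $\tau L_i$. Suppose that the indices below $k$ are averaged for these constants, and take a row in $\mathcal C_k$. With $v_{lj}=\tau\sum_iL_i(\Gamma_{l+1,j,i}-\Gamma_{lji})\ge0$, we have for $l<k$

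$$
U_{l+1}\ge U_l-\sum_{j\le l}v_{lj}U_j,\qquad y_{l+1}=y_l-\sum_{j\le l}v_{lj}y_j.
$$

If $U_j/y_j\le U_l/y_l$ for all $j\le l$, these relations give $U_{l+1}\ge(U_l/y_l)y_{l+1}$. So the ratio $U_l/y_l$ is nondecreasing, and $U_k\ge y_kU_0\ge0$. By Lemma 4, $k$ is averaged for the constants $\tau L_i$. Letting $\tau\to1$ along a convergent sequence of weights gives (8) for the constants $L_i$, with $\lambda\ge S_k-S_{k-1}>0$.

It remains to bound the last iterate. Comparing (5) at times $j$ and $j+1$, with $x=x^j$, gives

$$
m_{j+1}\le m_j+(S_{j+1}-S_j)F(x^j).
$$

Assume that $F(x^j)\le m_j/S_j$ for $1\le j<k$. Then $m_j/S_j$ is nonincreasing for $1\le j\le k$, so $m_j\ge S_jm_k/S_k$ for $0\le j\le k$. Inserting this in (10) gives $\lambda_kF(x^k)\le\lambda_km_k/S_k$. By induction and (6), $e_k\le1/S_k$. Item 2 of Theorem 2 shows that this bound is exact. ∎

For momentum methods, let $M=1$, $g=0$ and $\beta\in(0,1)$, and write $\zeta^k=\nabla h(x^k)$. The heavy-ball method is

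$$
\zeta^{k+1}=\zeta^k-\gamma\nabla f_1(x^k)+\beta(\zeta^k-\zeta^{k-1}),\qquad\zeta^{-1}=\zeta^0.
$$

Nesterov momentum in the mirror space is

$$
z^{k+1}=\zeta^k-\gamma\nabla f_1(x^k),\qquad\zeta^{k+1}=z^{k+1}+\beta(z^{k+1}-z^k),\qquad z^0=\zeta^0.
$$

**Corollary 3** (Momentum). *These methods satisfy $F(x^k)-F(x^\star)\le D_h(x^\star,x^0)/S_k$ for all $k\ge1$ and all instances when, respectively,*

$$
0<\gamma L_1\le(1-\sqrt\beta)^2\qquad\text{and}\qquad0<\gamma L_1\le\Big(\frac{1-\beta}{1+\beta}\Big)^2.
$$

*For every larger stepsize, they cycle.*

*Proof.* For $k>j\ge0$, the coefficients $\Gamma_{kj1}$ are respectively

$$
\gamma\frac{1-\beta^{k-j}}{1-\beta}\qquad\text{and}\qquad\gamma\frac{1-\beta^{k-j+1}}{1-\beta}.
$$

Both methods are thus incremental and satisfy Assumption 2 with $p=1$.

Let $q=1-\tau\gamma L_1$ and suppose that $q>0$. The scalar test reads $y_{k+1}=Ay_k-By_{k-1}$ with $y_0=1$. For heavy ball, $(A,B,y_{-1})=(\beta+q,\beta,1)$. For Nesterov momentum, $(A,B,y_{-1})=((1+\beta)q,\beta q,1/q)$.

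In both cases $y_0/y_{-1}\ge A/2$. If $A^2\ge4B$, induction gives $y_{k+1}/y_k\ge A/2>0$. If $A^2<4B$, the characteristic roots are nonreal and $y_k$ changes sign. The condition $A^2\ge4B$ says exactly that $\tau\gamma L_1$ is at most the stated threshold. Proposition 1 gives the first claim.

Above the threshold, choose $\tau$ so that $\tau\gamma L_1$ is slightly larger than it. The test fails, so some index is not averaged. If $\mathbb Z$ were self-averaging, moving the weight of the negative indices to $0$ would leave each $b_{j1}$ with $j\ge0$ unchanged, and would make every index averaged. Hence alternative (B) holds. ∎

## 7 Conclusions, perspectives

For linear methods on convex problems, the averaging behind the delay-tolerant algorithm of [5] accounts for every error bound in terms of the initial Bregman distance that holds in all geometries. The same criterion gives the exact worst case of the best iterate. Under Assumption 2, its stationary form separates convergence along a progression from cycling. Restricting the kernel to the entropy does not enlarge the class of methods that work.

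Our counterexamples choose both the dimension and the starting point, so better guarantees may hold in a fixed dimension. The proofs also leave out coefficients that adapt to the run and negative cumulative coefficients, and they do not exploit relative strong convexity. Finally, it would be interesting to know which other kernels are universal in the sense of Theorem 1, starting with Burg's entropy.
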